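# Bilevel Optimization with k-optimal Follower: Tight Exponents for the Size of Strong Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Prokopyev and Ralphs bound a bilevel problem with $n$ binary follower variables by requiring only that the follower's response be $k$-optimal. Their mixed integer formulations contain a constraint for each of the $O(n^k)$ improving swaps. For fixed $k$, we determine how far the worst-case number of inequalities can be reduced without weakening the linear relaxation of their preprocessed disjunctive formulation. For general problems, $\Omega(n^k)$ inequalities are necessary, even with only $O(n^\varepsilon)$ leader variables and follower constraints. For knapsack interdiction with one knapsack constraint at each level, the exponent can be halved. We give a formulation that is at least as strong and has $O(n^{(k+1)/2})$ inequalities for odd $k$ and $O(n^{k/2}\log^3 n)$ for even $k$. We then prove that $\Omega(n^{\lceil k/2\rceil-\varepsilon})$ inequalities are necessary for every $k\ge3$ and $\varepsilon>0$. Both lower bounds allow arbitrary auxiliary variables and use no complexity assumption.

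## 1 Introduction

Exact methods for bilevel optimization depend on relaxations of the follower's optimality condition. Shi, Prokopyev and Ralphs [20] proposed a hierarchy of such relaxations. At level $k$, the follower may return any solution that cannot be improved by changing at most $k$ variables. In their knapsack interdiction experiments, level 3 is usually exact or nearly so. The formulations grow like $n^k$, however, and the authors identify scalability as a limitation and a direction for research. This paper asks how much of that growth can be avoided.

### 1.1 Formal Setting

The bilevel problem is

$$\max\Big\{\alpha^1x+\alpha^2y:\ x\in\mathcal X,\ y\in\arg\max\{\beta\bar y: Ax+G\bar y\le d,\ \bar y\in\{0,1\}^n\}\Big\},\tag{BP}$$

where $\mathcal X$ is the set of binary points of a polyhedron and $A,G,d,\beta$ are integral. The rows of $A$ and $G$ are $a^i$ and $g^i$, $i\in[m]$. Let

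$$\begin{aligned}
\mathcal S&=\{(x,y)\in\mathcal X\times\{0,1\}^n: Ax+Gy\le d\},\\
\mathcal T^k&=\{w\in\{-1,0,1\}^n:\|w\|_1\le k,\ \beta w>0\},\\
\mathcal F_k&=\{(x,y)\in\mathcal S:(x,y+w)\notin\mathcal S\ \text{ for all } w\in\mathcal T^k\}.
\end{aligned}$$

The members of $\mathcal T^k$ are the *improving swaps*. Level $k$ of the hierarchy optimizes the leader's objective over $\mathcal F_k$.

With $h_{iw}=d_i+1-g^iw$, the disjunctive formulation (DF) of [20, Section 4.2] consists of $(x,y)\in\mathcal S$ and, for all $i\in[m]$ and $w\in\mathcal T^k$,

$$a^ix+g^iy\ \ge\ h_{iw}z_{iw}+\mu_i(1-z_{iw}),\tag{DF-a}$$

$$\sum_{i=1}^m z_{iw}+\sum_{j:w_j=1}y_j+\sum_{j:w_j=-1}(1-y_j)\ \ge\ 1,\tag{DF-b}$$

$$z_{iw}\in\{0,1\},\qquad z_{iw}=0\ \text{ if } g^iw\le0.\tag{DF-c}$$

The fixing in (DF-c) is the preprocessing step of [20, Proposition 7(i)], and we always include it. Part (ii) of that proposition merges the variables $z_{iw}$ of one row that have the same $h_{iw}$. This does not change the projection of the linear relaxation onto $(x,y)$.

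Our results hold for every choice of the constants $\mu_i$ that meets the following condition.

**Assumption 1.** *Each $\mu_i$ is a lower bound for $a^ix+g^iy$ on $\mathcal F_k$, and is at least the sum of the negative entries of $(a^i,g^i)$.*

Our main special case is the knapsack interdiction problem

$$\min_{x\in\mathcal X}\ \max_{y\in\{0,1\}^n}\{\beta y:\ gy\le C,\ \ x_j+y_j\le1\ \ \forall j\in[n]\}.\tag{KIP}$$

Here $\mathcal X\subseteq\{0,1\}^n$ is defined by one budget constraint, and all data are positive integers. The interdiction rows use $\mu_i=0$. We write $\mu$ and $h_w=C+1-gw$ for the constants of the knapsack row.

**Additional notation.** We write $[n]=\{1,\dots,n\}$ and $t^-=\max\{0,-t\}$. Expectations over finite sets are uniform. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters $k,\varepsilon,\delta$.

We use Hoeffding's inequality in the following form. An average of $t$ independent variables in $[-B,B]$ falls below its mean by $\gamma$ or more with probability at most $e^{-t\gamma^2/(2B^2)}$.

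### 1.2 Related Work

Besides (DF), the paper [20] gives a mixing-set formulation whose relaxation is at least as strong [20, Proposition 9]. Battista and Ralphs [2] extend the hierarchy to general integer variables and relate it to intersection cuts. Both papers work with $O(n^k)$ improving directions. We know of no earlier formulation of level $k$ of (KIP) that has a smaller exponent and the same strength, and of no earlier lower bound on that exponent.

Finding an improving knapsack swap is related to the $k$-SUM problem. Grüttemeier, Morawietz and Sommer [11] use this connection for conditional bounds on running time. Erickson [8] proved an $\Omega(n^{\lceil k/2\rceil})$ bound for $k$-SUM in a restricted decision tree model. Neither result concerns linear programs with auxiliary variables. Our upper bound combines meet-in-the-middle enumeration [12] with range decompositions [4].

Lower bounds for linear programs go back to Yannakakis [21]; see [5] for nested pairs of polyhedra. Bounds for knapsack polytopes [17], and the recent near-cubic bound for spanning trees [22], concern convex hulls. Here a formulation only has to imply a given polynomial list of inequalities. The resulting slack matrices count violated conditions and subtract a constant, as in Hrubeš [13] and Göös, Jain and Watson [9].

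Such matrices can be analyzed by lifting a signed measure from a small instance [6, 14, 15]. Our bound for general problems applies that method to cliques and colorings, using sunflowers as in [16, 18]. For the knapsack bound, the items of a swap are tied together by linear equations, and we do not know how to obtain the sharp exponent from the existing lifting theorems. We prove a lifting lemma for random linear maps and construct a small instance suited to it. The use of quadratic forms to exclude linear patterns in that construction follows Behrend [3] and Gowers and Wolf [10].

### 1.3 Overview

Section 2 defines size and strength and summarizes the results. Section 3 treats general problems. Section 4 gives the smaller formulation for (KIP), and Section 5 proves that its exponent is optimal. Section 6 discusses what remains open.

## 2 Size and Strength of Formulations

**Definition 1.** *A* formulation of level $k$ *is a mixed integer linear system in $x$, $y$ and any auxiliary variables whose solution set projects onto $\mathcal F_k$. Its* size *is its number of inequalities, including variable bounds. Its* relaxation *is the projection onto $(x,y)$ of the system without integrality conditions.*

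**Definition 2.** *A formulation is* strong *if its relaxation is contained in the relaxation of* (DF).

Both formulations of [20] are strong. Our results on the worst-case size of the smallest strong formulation are as follows.

| Problem class | Size in [20] | New upper bound | New lower bound |
|---|---|---|---|
| (BP) with $G\in\{0,\pm1\}^{m\times n}$, unconstrained binary $x$, and $O(n^\varepsilon)$ rows and leader variables | $O(n^k)$ | none possible | $\Omega(n^k)$ |
| (KIP), odd $k\ge3$ | $O(n^k)$ | $O(n^{(k+1)/2})$ | $\Omega(n^{(k+1)/2-\varepsilon})$ |
| (KIP), even $k\ge4$ | $O(n^k)$ | $O(n^{k/2}\log^3n)$ | $\Omega(n^{k/2-\varepsilon})$ |

**Remark 1.** Proving these lower bounds for all $k$ with no strength condition would show that P ≠ NP. Indeed, membership in $\mathcal F_k$ is in coNP when $k$ is part of the input. If P = NP, it has circuits of polynomial size with degree independent of $k$. A circuit translates gate by gate into a formulation.

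Both lower bounds use the standard hyperplane separation argument [19], which we state in the form needed here.

**Lemma 1.** *Consider a formulation of level $k$ of size $S$. Let $(x^\pi,y^\pi)$, $\pi\in\Pi$, be a finite nonempty family of points of $\mathcal F_k$. Let $f_U$, $U\in\mathcal U$, be finitely many affine functions that are nonnegative on the relaxation and at most $M_0$ at these points. Suppose that $W:\mathcal U\times\Pi\to\mathbb R$ satisfies*

$$\mathbb E_\pi\Big(\sum_{U\in\mathcal A}W(U,\pi)\Big)^-\le\theta\qquad\text{for all }\mathcal A\subseteq\mathcal U.$$

*Then*

$$\sum_{U\in\mathcal U}\mathbb E_\pi\big[W(U,\pi)f_U(x^\pi,y^\pi)\big]\ \ge\ -(S+1)M_0\theta .$$

*Proof.* Extend each point to a solution of the formulation. Let $\zeta_l(\pi)\ge0$ be the slack of inequality $l$ at that solution, and put $\zeta_0=1$. By Farkas' lemma,

$$f_U(x^\pi,y^\pi)=\sum_{l=0}^S\xi_l(U)\zeta_l(\pi)\qquad\text{with all }\xi_l(U)\ge0.$$

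Each term is at most $M_0$. After discarding zero terms and rescaling, we may assume $\xi_l\le M_0$ and $\zeta_l\le1$. Then $\xi_l/M_0$ is a convex combination of indicator vectors of subsets of $\mathcal U$. Hence each $l$ contributes at least $-M_0\theta$. ■

## 3 General Bilevel Problems

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon\in(0,1]$. For infinitely many $n$ there is an instance of* (BP) *with $G\in\{0,\pm1\}^{m\times n}$ and $O(n^\varepsilon)$ rows and leader variables on which every strong formulation of level $k$ has size $\Omega(n^k)$. On these instances,* (DF) *has size $O(n^k)$ after merging.*

*Proof.* **The instance.** Fix an integer $\tau\ge\max\{3,2/\varepsilon\}$, and put $K=k\tau$ and $E=\binom K2$. Split $[K]$ into blocks $I_1,\dots,I_k$ of size $\tau$. For an integer $N\ge2$, the follower has a variable $y_{i,u}$ of profit 1 for each $i\in[k]$ and $u\in[N]^{I_i}$. Thus $n=kN^\tau$. For $l\in I_i$ and $a\in[N]$, abbreviate

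$$Y_l=\sum_u y_{i,u},\qquad Y_{la}=\sum_{u:u_l=a}y_{i,u}.$$

The leader has an unconstrained binary variable $x_e$ for each $e=(l,a,l',a')$ with $l<l'$ in $[K]$ and $a,a'\in[N]$. The follower's constraints are

$$Y_l\le1,\qquad Y_l-Y_{l'}\le0\qquad(l,l'\in[K]),$$

$$\Lambda_e(x,y):=Y_{la}+Y_{l'a'}-Y_l+2En\,x_e\le2En\qquad(\text{all } e).$$

There are $O(N^2)=O(n^\varepsilon)$ rows and leader variables, and $G$ has entries in $\{0,\pm1\}$. Merging leaves at most $km$ variables $z_{iw}$, so (DF) has size $O(n^k)$.

For $u\in[N]^K$, let $w^u\in\mathcal T^k$ be the indicator vector of the $k$ restrictions of $u$ to the blocks. Write $e\subset u$ if $u_l=a$ and $u_{l'}=a'$. The first line of constraints admits only $y=0$ and the vectors $y=w^u$. At $y=w^u$, the expression $Y_{la}+Y_{l'a'}-Y_l$ equals 1 if $e\subset u$ and is at most 0 otherwise. Hence $(x,w^u)\in\mathcal S$ exactly when $x_e=0$ for all $e\subset u$.

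**The inequalities.** For the swap $w^u$, (DF-c) leaves free only the variables of the rows $Y_l\le1$ and of the $E$ rows $e\subset u$. By (DF-a) and Assumption 1, these variables are at most $Y_l$ and $(\Lambda_e+n)/(2En)$, respectively. By (DF-b), the function

$$f_u(x,y)=(w^u)^\top y+\sum_{l}Y_l+\sum_{e\subset u}\frac{\Lambda_e(x,y)+n}{2En}-1$$

is therefore nonnegative on the relaxation of every strong formulation.

**The points.** Let $\pi=(\pi_1,\dots,\pi_K)$ range over all tuples of colorings $\pi_l:[N]\to[K-1]$. Set $x^\pi_e=1$ exactly when $\pi_l(a)=\pi_{l'}(a')$. By the pigeonhole principle, $y=0$ is the only feasible response to $x^\pi$. Thus $(x^\pi,0)\in\mathcal F_k$.

Put $\pi(u)=(\pi_l(u_l))_{l\in[K]}$. For $X\in[K-1]^K$, let $\operatorname{eq}(X)$ count the pairs $l<l'$ with $X_l=X_{l'}$. Then

$$f_u(x^\pi,0)=\operatorname{eq}(\pi(u))-\tfrac12 .$$

**The weights.** For $T\subsetneq[K]$, let $\rho_T(X)$ be the indicator that the entries $X_l$, $l\in T$, are distinct, scaled to have mean 1. Averaging $\rho_T$ over coordinate $l$ gives $\rho_{T\setminus\{l\}}$. Define

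$$D_0=\sum_{T\subsetneq[K]}(-1)^{K-1-|T|}\rho_T .$$

When $D_0$ is averaged over coordinate $l$, the terms cancel in pairs and leave $\rho_{[K]\setminus\{l\}}\ge0$. Hence $\mathbb E D_0=1$. Averaging over a coordinate outside a given pair also shows that $\mathbb E[D_0\operatorname{eq}]=0$.

Put $\gamma=1/(4E)$ and $D=D_0+\gamma$. Every average of $D$ over one coordinate is at least $\gamma$, and

$$\mathbb E\big[D\cdot(\operatorname{eq}-\tfrac12)\big]\le-\tfrac14 .$$

Set $W(u,\pi)=D(\pi(u))$, and identify $u$ with the $K$-set $\{(l,u_l):l\in[K]\}$. By the sunflower lemma [7], any $i$ distinct $K$-sets include $t_i=\lceil(i/K!)^{1/K}\rceil$ sets that share a common core and are otherwise disjoint. If $t_i=1$, take the core to be empty.

Given the colors on the core, the values $W(u,\pi)$ on such a sunflower are independent, and each has mean at least $\gamma$. By Hoeffding's inequality, the negative part of their sum has expectation at most

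$$\theta_i=t_i\|D\|_\infty\exp\big(-t_i\gamma^2/(2\|D\|_\infty^2)\big).$$

Any $\mathcal A\subseteq[N]^K$ can be exhausted by removing such sunflowers one at a time, and the number $i$ of remaining sets decreases at each step. So the hypothesis of Lemma 1 holds with $\theta=\sum_{i\ge1}\theta_i$, which is finite and independent of $N$. The lemma gives

$$(S+1)E\theta\ \ge\ N^K/4=(n/k)^k/4 .\qquad■$$

**Remark 2.** The points $(x^\pi,0)$ are feasible for (BP) itself. The bound therefore persists if the formulation may also use inequalities that are valid only for higher levels or for (BP).

## 4 A Smaller Formulation for Knapsack Interdiction

For (KIP) and $w\in\{-1,0,1\}^n$, define

$$\Delta_w(x,y)=\sum_{j:w_j=1}(x_j+y_j)+\sum_{j:w_j=-1}(1-y_j).$$

On $\mathcal S$ this is a nonnegative integer. It vanishes exactly when $y+w$ is binary and uses no interdicted item. Thus a point of $\mathcal S$ lies in $\mathcal F_k$ if and only if

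$$gy\ge h_w\quad\text{for all } w\in\mathcal T^k\text{ with }\Delta_w(x,y)=0.\tag{1}$$

If $u$ and $v$ have disjoint supports, then $\Delta_{u+v}=\Delta_u+\Delta_v$. We split each swap into two halves and treat a whole product of halves at once.

**Lemma 2.** *Let $\mathcal U,\mathcal V$ be finite sets, and let $\mathcal E\subseteq\mathcal U\times\mathcal V$ be defined by three comparisons of the form $\varphi(u)\le\psi(v)$. Let $B\ge2$ and $L$ be integers with $B^L>|\mathcal V|$. Then $\mathcal E$ is a union of products $\mathcal U'\times\mathcal V'$ with*

$$\sum(|\mathcal U'|+|\mathcal V'|)\le L^3|\mathcal U|+(BL)^3|\mathcal V|.$$

*Proof.* Consider one comparison, and number $\mathcal V$ in order of nonincreasing $\psi$. The partners of $u$ form an initial segment. The base-$B$ expansion of its length splits this segment into at most $L$ intervals of the form $(iB^{l+1},\,iB^{l+1}+cB^l]$, where $0\le l<L$ and $1\le c<B$.

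Pair each interval with the set of all $u$ that use it. Each $u$ then lies in at most $L$ products, and each $v$ in at most $BL$. Repeat inside each product for the second comparison, and then for the third. ■

**Theorem 2.** *Fix $k\ge1$. Every instance of* (KIP) *has a strong formulation of level $k$ with no auxiliary integer variables. Its numbers of variables, inequalities and nonzero coefficients are $O(n^{(k+1)/2})$ for odd $k$ and $O(n^{k/2}\log^3n)$ for even $k$.*

*Proof.* **Construction.** Let $\mathcal U$ and $\mathcal V$ consist of the vectors in $\{-1,0,1\}^n$ with at most $\lceil k/2\rceil$ and at most $\lfloor k/2\rfloor$ nonzero entries, respectively. Let $\operatorname{last}(u)$ and $\operatorname{first}(v)$ be the largest and smallest indices in the supports, with $\operatorname{last}(0)=0$ and $\operatorname{first}(0)=n+1$. Define

$$\mathcal E(\lambda)=\{(u,v)\in\mathcal U\times\mathcal V:\ \operatorname{last}(u)+1\le\operatorname{first}(v),\ \ 1-\beta u\le\beta v,\ \ gu\le\lambda-gv\}.$$

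The sums $u+v$ over $\mathcal E(\lambda)$ are exactly the swaps $w\in\mathcal T^k$ with $gw\le\lambda$.

Apply Lemma 2 to $\mathcal E(0)$ and to $\mathcal E(C+1-\mu)$. For even $k$, take $B=2$ and $L=O(\log n)$. For odd $k$, take $B=\lceil n^{1/3}\rceil+1$ and $L=O(1)$. In both cases the total size of the products is within the stated bound.

The formulation contains the constraints of $\mathcal S$ and a variable $\sigma=gy-\mu$ with $\sigma\ge0$. Each product $\mathcal U'\times\mathcal V'$ receives its own continuous variables $t,t'\ge0$ with

$$t\ge1-\Delta_u\quad(u\in\mathcal U'),\qquad t'\ge1-\Delta_v\quad(v\in\mathcal V').$$

For a product from $\mathcal E(0)$, add $t+t'\le1$.

For a product from $\mathcal E(C+1-\mu)$, put

$$g^*=\max_{u\in\mathcal U'}gu,\qquad c_u=g^*-gu,\qquad c'_v=C+1-\mu-g^*-gv.$$

Then $c_u,c'_v\ge0$ and $c_u+c'_v=h_{u+v}-\mu$. Add continuous variables $\xi,\xi'\ge0$ with

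$$\xi\ge c_u(t'-\Delta_u)\quad(u\in\mathcal U'),\qquad \xi'\ge c'_v(t-\Delta_v)\quad(v\in\mathcal V'),\qquad \xi+\xi'\le\sigma .$$

Each inequality attached to a product has $O(k)$ nonzero coefficients.

**Strength.** Adding the inequalities for $u$ and $v$ shows that every point of the relaxation satisfies, for all $w\in\mathcal T^k$,

$$\Delta_w\ge1\ \text{ if } gw\le0,\qquad\quad gy-\mu\ge(h_w-\mu)(1-\Delta_w)\ \text{ if } h_w\ge\mu.\tag{2}$$

For each $w$, set the variable of the knapsack row in (DF) to $\max\{0,1-\Delta_w\}$. Set the variable of interdiction row $j$ to $x_j+y_j$ if $w_j=1$, and to 0 otherwise. By (2) and $gy\ge\mu$, these values satisfy the linear relaxation of (DF).

**Correctness.** At a binary point, (2) and $gy\ge\mu$ imply (1), so the point lies in $\mathcal F_k$.

Conversely, let $(x,y)\in\mathcal F_k$. Then $\sigma\ge0$ by Assumption 1. In each product, set $t=1$ if some $u\in\mathcal U'$ has $\Delta_u=0$, and $t=0$ otherwise. Define $t'$ in the same way from $\mathcal V'$.

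In a product from $\mathcal E(0)$, the case $t=t'=1$ would give a feasible improving swap, so $t+t'\le1$. In a product of the second kind, take $\xi=\xi'=0$ unless $t=t'=1$. If $t=t'=1$, take

$$\xi=\max\{c_u:u\in\mathcal U',\ \Delta_u=0\},\qquad \xi'=\max\{c'_v:v\in\mathcal V',\ \Delta_v=0\}.$$

The maximizers form a swap $w$ with $\Delta_w=0$, so (1) gives $\xi+\xi'=h_w-\mu\le\sigma$. Every inequality with $\Delta_u\ge1$ or $\Delta_v\ge1$ has a nonpositive right-hand side and also holds. ■

In particular, level 3 has a strong formulation of size $O(n^2)$ and level 4 has one of size $O(n^2\log^3n)$. The corresponding bounds in [20] are $O(n^3)$ and $O(n^4)$.

## 5 A Matching Lower Bound for Knapsack Interdiction

Let $w\in\mathcal T^k$ satisfy $gw=0$. In (DF), the variable of the knapsack row is then fixed to zero. The variable of interdiction row $j$ is zero unless $w_j=1$, and is at most $x_j+y_j$ in that case. By (DF-b), the relaxation of every strong formulation satisfies

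$$\Delta_w\ge\tfrac12\qquad\text{for all } w\in\mathcal T^k\text{ with } gw=0.\tag{3}$$

We show that (3) alone forces the exponent $\lceil k/2\rceil$, even with $\frac12$ replaced by any positive constant.

The hard swaps correspond to words of a Reed–Solomon code. Section 5.1 builds one set of symbols per coordinate so that no codeword lies in their product, although the sets look random along lines. Section 5.2 turns these sets into a weight function. Section 5.3 transfers that function to large instances, and Section 5.4 encodes the code in one knapsack constraint.

Throughout, $k\ge3$ and $r=\lceil k/2\rceil\ge2$. Let $p>2r$ be a prime, $\mathbb F=\mathbb F_p$, and $I=\{0,1,\dots,2r-2\}$. View a column vector $v\in\mathbb F^r$ as a polynomial of degree at most $r-1$. Let $\ell_0v$ be its coefficient of degree $r-1$, and let $\ell_iv$ be its value at $i$ for $i\in I\setminus\{0\}$. Any $r$ of the row vectors $\ell_i$ are linearly independent. Hence, for uniform $X\in\mathbb F^{r\times s}$, any $r$ of the rows $\ell_iX\in\mathbb F^s$ are independent and uniform.

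Let $\omega$ be a primitive complex $p$-th root of unity. For a function $f$ on $\mathbb F^s$, put

$$\hat f(\chi)=\mathbb E_h\,f(h)\,\omega^{-\chi\cdot h},\qquad\|f\|_*=\max_\chi|\hat f(\chi)|.$$

A *density* is a nonnegative function of mean 1.

### 5.1 Pseudorandom Sets Without Codewords

**Lemma 3.** *For every $\eta>0$ there are an integer $s$ and densities $\rho_i$ on $\mathbb F^s$, $i\in I$, with the following properties.*

*(i) No $X\in\mathbb F^{r\times s}$ has $\rho_i(\ell_iX)>0$ for all $i\in I$.*

*(ii) Let $T\subseteq I$. For $i\in T$, let $c_i\in\mathbb F$ be nonzero and let the $a_i\in\mathbb F^s$ be independent and uniform. Then the function $\nu(h)=\prod_{i\in T}\rho_i(a_i+c_ih)$ satisfies $\mathbb E_a\|\nu-1\|_*\le\eta$.*

*Proof.* We choose three integers $m_0$, $K$ and $R$, in this order. The notation $o(1)$ refers to $R\to\infty$.

**Step 1: sets of small bias.** By Lagrange interpolation, there are nonzero $\kappa_1,\dots,\kappa_{2r-2}\in\mathbb F$ such that

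$$\sum_{i=1}^{2r-2}\kappa_iP(i)=0\quad\text{for every polynomial $P$ of degree at most } 2r-4.\tag{4}$$

For each $i\ge1$, sample $m_0^2$ independent uniform points of $\mathbb F^{m_0}$, and let $\sigma_i$ be their empirical density. Apply Hoeffding's inequality to real and imaginary parts. For fixed $i$ and $t\ne0$, it gives $|\hat\sigma_i(t)|\le\eta/3$ except with probability $4e^{-\eta^2m_0^2/36}$. Also, the probability that $\sum_i\kappa_iz_i=0$ has a solution with every $z_i\in\operatorname{supp}\sigma_i$ is at most $m_0^{4r}p^{-m_0}$.

For large $m_0$, a union bound lets us fix the $\sigma_i$ so that there is no such solution and $|\hat\sigma_i(t)|\le\eta/3$ for all $i$ and all $t\ne0$. Put $M=p^{2rm_0}$, and choose $K$ with $\sqrt{M/K}+M/K\le\eta/3$.

**Step 2: the densities.** Let $V=(\mathbb F^R\times\mathbb F^R\times\mathbb F)^{m_0}$, with elements $a=(a'_l,a''_l,a'''_l)_{l\in[m_0]}$. Define $Q:V\to\mathbb F^{m_0}$ by

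$$Q_l(a)=a'_l\cdot a''_l+a'''_l .$$

This map sends the uniform distribution to the uniform distribution. Identify $\mathbb F^s$ with $V^K$, and write $a^1,\dots,a^K$ for the blocks of $a\in V^K$. Define the densities

$$\rho_0(a)=\frac{|V|}{K}\sum_{e=1}^K\mathbf 1[a^e=0],\qquad\quad\rho_i(a)=\prod_{e=1}^K\sigma_i(Q(a^e))\quad(i\ge1).$$

Suppose $\rho_0(\ell_0X)>0$. Then in some block $e$, all columns of $X$ are polynomials of degree at most $r-2$. So each coordinate of $Q((\ell_iX)^e)$, for $i\ge1$, is a polynomial in $i$ of degree at most $2r-4$. By (4),

$$\sum_{i\ge1}\kappa_i\,Q((\ell_iX)^e)=0.$$

By Step 1, some $\rho_i(\ell_iX)$ vanishes. This proves (i).

**Step 3: one block.** Put $T'=T\setminus\{0\}$. For each block $e$, define

$$\nu_e(h)=\prod_{i\in T'}\sigma_i(Q(a_i^e+c_ih)),\qquad h\in V.$$

Then $0\le\nu_e\le M$. Call $(a_i)$ *generic* if, for every $e$ and $l$, the vectors $(a_i^e)'_l\in\mathbb F^R$, $i\in T'$, are linearly independent. This has probability $1-o(1)$. Since $\|\nu-1\|_*\le M^K+1$ always holds, the other choices contribute $o(1)$ to the expectation in (ii).

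Fix a generic choice. Fourier inversion gives

$$\nu_e(h)=\sum_{t=(t_i)_{i\in T'}}\Big(\prod_{i\in T'}\hat\sigma_i(t_i)\Big)\omega^{P_t(h)},\qquad P_t(h)=\sum_{i\in T'}t_i\cdot Q(a_i^e+c_ih).$$

The sum has at most $M$ terms, which are of two kinds.

If $P_t$ is not affine, it contains some $h'_l\cdot h''_l$ with a nonzero coefficient. Averaging over $h'_l$ and $h''_l$ then gives $\|\omega^{P_t}\|_*\le p^{-R}$.

If $P_t$ is affine, then $\omega^{P_t}$ is a character times a constant of modulus 1. The coefficient vector of $h''_l$ in $P_t$ is $\sum_it_{il}c_i(a_i^e)'_l$. By genericity these vectors determine $t$, so distinct $t$ give distinct characters. The trivial character comes from $t=0$, with coefficient 1. Every other $t$ has a coefficient of modulus at most $\eta/3$.

Therefore

$$\hat\nu_e(0)=1+o(1),\qquad|\hat\nu_e(\chi)|\le\eta/3+o(1)\quad(\chi\ne0).\tag{5}$$

**Step 4: all blocks.** If $0\notin T$, then $\hat\nu(\chi)=\prod_e\hat\nu_e(\chi^e)$, and (5) gives $\|\nu-1\|_*\le\eta/3+o(1)$.

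If $0\in T$, put $h_0=-a_0/c_0$ and $Z_e=\nu_e(h_0^e)$, and let $\bar Z$ be the average of $Z_1,\dots,Z_K$. Then

$$\hat\nu(\chi)=\frac1K\sum_{e=1}^KZ_e\,\omega^{-\chi^e\cdot h_0^e}\prod_{e'\ne e}\hat\nu_{e'}(\chi^{e'}).$$

For $\chi=0$, this equals $\bar Z+o(1)$. For $\chi\ne0$, pick $e_0$ with $\chi^{e_0}\ne0$. The term $e=e_0$ contributes at most $M/K+o(1)$ in modulus, and the other terms together contribute at most $\eta\bar Z/3+o(1)$. Thus, for generic $(a_i)$,

$$\|\nu-1\|_*\le|\bar Z-1|+\eta\bar Z/3+M/K+o(1).$$

Over all choices of $(a_i)$, the variables $Z_e$ are independent, lie in $[0,M]$ and have mean 1. Hence $\mathbb E|\bar Z-1|\le\sqrt{M/K}$, and $\mathbb E_a\|\nu-1\|_*\le2\eta/3+o(1)$. There are finitely many choices of $T$ and $(c_i)$, so one large $R$ gives (ii) for all of them. ■

### 5.2 The Weight Function

**Lemma 4.** *For every integer $J\ge0$ and every $\delta\in(0,1]$ there are an integer $s$, sets $L_i\subseteq\mathbb F^s$ for $i\in I$, a function $D:\mathbb F^{r\times s}\to\mathbb R$ and a number $\gamma>0$ such that:*

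*(i) $\operatorname{miss}(X):=|\{i\in I:\ell_iX\notin L_i\}|\ge1$ for all $X$;*

*(ii) $\mathbb E_X[D(X)(\operatorname{miss}(X)-\delta)]<0$;*

*(iii) $\mathbb E_{h\in H}D(X+vh)\ge\gamma$ for every $X$, every nonzero column $v\in\mathbb F^r$, and every subspace $H\subseteq\mathbb F^s$ of row vectors of codimension at most $J$.*

*Proof.* Put $\gamma=\delta/(4r)$ and apply Lemma 3 with $\eta=\gamma/(8^rp^{r+J})$. Let $L_i=\operatorname{supp}\rho_i$. Then (i) holds.

In this proof, $T$ ranges over the subsets of $I$ with at most $r-1$ elements. Define

$$\Psi_T(X)=\prod_{i\in T}(\rho_i(\ell_iX)-1),\qquad D_0=\sum_T\Psi_T .$$

Any $r$ of the rows $\ell_iX$ are independent, so $\mathbb ED_0=1$. For the same reason, only $T=\emptyset$ and $T=\{i\}$ contribute to $\mathbb E\big[D_0\,\mathbf 1[\ell_iX\notin L_i]\big]$. These two terms sum to $\rho_i(\ell_iX)$, which vanishes on that event. Hence

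$$\mathbb E[D_0\cdot(\operatorname{miss}-\delta)]=-\delta.\tag{6}$$

For $v\ne0$, let $I_v=\{i\in I:\ell_iv=0\}$, so that $|I_v|\le r-1$. Define

$$\Phi_v(X)=p^J\sum_{T\not\subseteq I_v}\big\|h\mapsto\Psi_T(X+vh)\big\|_*,\qquad\quad D=D_0+\sum_{v\ne0}\Phi_v+\gamma.$$

To prove (iii), fix $X$, $v$ and $H$. The terms $\Psi_T(X+vh)$ with $T\subseteq I_v$ sum to $\prod_{i\in I_v}\rho_i(\ell_iX)\ge0$. For the remaining terms, use

$$|\mathbb E_{h\in H}f(h)|=\Big|\sum_{\chi\in H^\perp}\hat f(\chi)\Big|\le p^J\|f\|_* .$$

It follows that $\mathbb E_{h\in H}D_0(X+vh)\ge-\Phi_v(X)$. Translation preserves $\|\cdot\|_*$, so $\Phi_v(X+vh)=\Phi_v(X)$. All other $\Phi_{v'}$ are nonnegative, and (iii) follows.

To prove (ii), fix $v\ne0$ and $T\not\subseteq I_v$. The rows $a_i=\ell_iX$, $i\in T$, are independent and uniform. With $c_i=\ell_iv$,

$$\Psi_T(X+vh)=\prod_{i\in T\cap I_v}(\rho_i(a_i)-1)\cdot\sum_{T'\subseteq T\setminus I_v}(-1)^{|T\setminus I_v|-|T'|}\Big(\prod_{i\in T'}\rho_i(a_i+c_ih)-1\Big).$$

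Subtracting 1 inside the sum changes nothing, because $T\setminus I_v$ is nonempty and the signs add to zero. We have $\mathbb E|\rho_i(a_i)-1|\le2$, so Lemma 3(ii) bounds the expected norm by $2^{|T|}\eta$.

There are fewer than $4^r$ sets $T$ and fewer than $p^r$ vectors $v$. Thus $\sum_v\mathbb E\Phi_v\le8^rp^{r+J}\eta=\gamma$. Since $0\le\operatorname{miss}-\delta\le2r-1$, equation (6) gives

$$\mathbb E[D\cdot(\operatorname{miss}-\delta)]\le-\delta+2\gamma(2r-1)<0.\qquad■$$

### 5.3 Lifting by a Random Linear Map

In the next lemma, $J$ does not depend on $s$. This is what allows it to be combined with Lemma 4.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$, and put $J_0=\lfloor2r^2/\varepsilon\rfloor+1$ and $J=rJ_0$. Let $D:\mathbb F^{r\times s}\to\mathbb R$ satisfy Lemma 4(iii) for this $J$ and some $\gamma>0$. Let $b$ be sufficiently large, let $q=p^b$, and let $\pi\in\mathbb F^{b\times s}$ be uniform. Then every $\mathcal A\subseteq\mathbb F^{r\times b}$ satisfies*

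$$\mathbb E_\pi\Big(\sum_{U\in\mathcal A}D(U\pi)\Big)^-\le2q^\varepsilon\|D\|_\infty .$$

*Proof.* **Step 1: decomposition.** Put $\tau=q^{\varepsilon/r}$. Call a nonempty set $\mathcal B\subseteq\mathbb F^{r\times b}$ *spread along* $v\ne0$ if, for every row $\lambda\in\mathbb F^r$ with $\lambda v\ne0$, no value of $\lambda U$ is taken by more than $|\mathcal B|/\tau$ members $U$ of $\mathcal B$.

Every set of at least $q^\varepsilon=\tau^r$ matrices has a spread subset. Suppose not, and repeat the following step $r$ times. Choose $v\ne0$ annihilated by all rows $\lambda$ used so far. The current set is not spread along $v$, so we can fix the value of some $\lambda U$ with $\lambda v\ne0$ and keep more than a fraction $1/\tau$ of the set.

The $r$ rows used are linearly independent, so at most one matrix remains. But the count shows that more than one remains, a contradiction.

Hence $\mathcal A$ splits into spread sets and a remainder of fewer than $q^\varepsilon$ matrices. Since $|\mathcal A|\le q^r$, it suffices to prove that each spread set $\mathcal B$ satisfies

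$$\Pr_\pi\Big[\sum_{U\in\mathcal B}D(U\pi)<0\Big]\le q^{-r}.\tag{7}$$

**Step 2: large Fourier coefficients.** Let $\mathcal B$ be spread along $v$. For $\Gamma\in\mathbb F^{r\times s}$, put

$$\varphi_\pi(\Gamma)=\mathbb E_{U\in\mathcal B}\,\omega^{\langle\Gamma,U\pi\rangle},$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Call $\Gamma$ *large* if $|\varphi_\pi(\Gamma)|>\tau^{-1/4}$. Call $\pi$ *bad* if the rows $v^\top\Gamma$, over all large $\Gamma$, span a space of dimension greater than $J$.

If $\pi$ is bad, we can greedily choose large matrices $\Gamma_1,\dots,\Gamma_{J_0}$ such that, for each $t$,

$$v^\top\Gamma_t\ \text{ is outside the span of all rows of }\Gamma_1,\dots,\Gamma_{t-1}.\tag{8}$$

This is possible because that span has dimension at most $r(t-1)<J$.

Fix a sequence satisfying (8) and an index $t$. There is a row $h\in\mathbb F^s$ with $\Gamma_ih^\top=0$ for all $i<t$ and $v^\top\Gamma_th^\top\ne0$. Replace $\pi$ by $\pi+zh$, where $z\in\mathbb F^b$ is an independent uniform column. This preserves the distribution of $\pi$ and the values $\varphi_\pi(\Gamma_i)$ for $i<t$.

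The replacement adds $\lambda Uz$ to $\langle\Gamma_t,U\pi\rangle$, where $\lambda=h\Gamma_t^\top$ satisfies $\lambda v\ne0$. For every fixed $\pi$, therefore,

$$\mathbb E_z|\varphi_{\pi+zh}(\Gamma_t)|^2\le\Pr_{U,U'\in\mathcal B}[\lambda U=\lambda U']\le1/\tau .$$

By Markov's inequality, $\Gamma_t$ is large with probability at most $\tau^{-1/2}$, given that $\Gamma_1,\dots,\Gamma_{t-1}$ are large. A union bound over the sequences gives

$$\Pr[\pi\text{ is bad}]\le p^{rsJ_0}\tau^{-J_0/2}=p^{rsJ_0}q^{-\varepsilon J_0/(2r)}.$$

Since $\varepsilon J_0/(2r)>r$, this is at most $q^{-r}$ for large $b$.

**Step 3: positivity.** Suppose $\pi$ is not bad. Then

$$H=\{h\in\mathbb F^s: v^\top\Gamma h^\top=0\text{ for all large }\Gamma\}$$

has codimension at most $J$. By hypothesis, $\bar D(X):=\mathbb E_{h\in H}D(X+vh)\ge\gamma$ for all $X$.

Each Fourier coefficient of $\bar D$ is either zero or equal to that of $D$, and the two agree at every large $\Gamma$. Hence

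$$\big|\mathbb E_{U\in\mathcal B}D(U\pi)-\mathbb E_{U\in\mathcal B}\bar D(U\pi)\big|\le\tau^{-1/4}\sum_\Gamma|\hat D(\Gamma)|.$$

For large $b$ the right-hand side is less than $\gamma$, so $\sum_{U\in\mathcal B}D(U\pi)>0$. This proves (7). ■

### 5.4 The Knapsack Instances

**Theorem 3.** *Fix $k\ge3$, $\varepsilon>0$ and $\delta\in(0,1]$. For infinitely many $n$ there is an instance of* (KIP)*, with data bounded by a polynomial in $n$, that has the following property. Every formulation of level $k$ whose relaxation satisfies $\Delta_w\ge\delta$ for all $w\in\mathcal T^k$ with $gw=0$ has size $\Omega(n^{\lceil k/2\rceil-\varepsilon})$. In particular, by* (3)*, the case $\delta=\frac12$ gives this bound for every strong formulation.*

*Proof.* We may assume $\varepsilon<1$, and it suffices to prove the bound with $2\varepsilon$ in place of $\varepsilon$. Choose the prime $p$ so that $p^\varepsilon\ge(2r)^r$. Take $J$ from Lemma 5, and then $s$, $L_i$ and $D$ from Lemma 4. These objects stay fixed while $b$ and $q=p^b$ grow.

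**Integer equations for the code.** The space $\{(\ell_iv)_{i\in I}:v\in\mathbb F^r\}$ is the kernel of an $(r-1)\times(2r-1)$ matrix, whose columns we call $\phi_i$. Thus rows $a_i\in\mathbb F^b$, $i\in I$, have the form $a_i=\ell_iU$ for some $U\in\mathbb F^{r\times b}$ if and only if $\sum_i\phi_ia_i=0$.

Let $\psi_i(a)\in\{0,\dots,p-1\}^{(r-1)b}$ list the entries of the matrix $\phi_ia$ as integers. For each $U$, the vector $\sum_i\psi_i(\ell_iU)$ has entries in $\{0,p,\dots,(2r-2)p\}$. It therefore takes at most $(2r)^{rb}\le q^\varepsilon$ values. We fix one value, much as carries are fixed in [1].

For large $b$, at least half of all $U$ have rank $r$. So there are a vector $\psi^*\equiv0\pmod p$ and a set $\mathcal U$ of matrices of rank $r$ such that

$$|\mathcal U|\ge q^{r-\varepsilon}/2,\qquad\sum_{i\in I}\psi_i(\ell_iU)=\psi^*\quad\text{for all }U\in\mathcal U.$$

**The instance.** There is an item $(i,a)$ of *class* $i$ for each $i\in I$ and $a\in\mathbb F^b$. Each item $(0,a)$ also has a *twin*, which belongs to no class. Thus $n=2rq$.

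Each item has a label in $\mathbb Z^{(r-1)b}\times\mathbb Z^{2r-2}$:

- for $i\ge1$, item $(i,a)$ has label $(\psi_i(a),\,e^i)$, where $e^i$ is the $i$-th unit vector;
- item $(0,a)$ and its twin have label $(\psi^*-\psi_0(a),\,\mathbf 1)$.

An item with label $(\lambda_1,\lambda_2,\dots)$ has weight $\sum_t\lambda_tB^{t-1}$, where $B=2rpk+1$. The entries of a label have absolute value at most $2rp$, and its last nonzero entry is 1. Hence all weights are positive. Moreover, a signed sum of at most $k$ weights vanishes exactly when the same signed sum of labels vanishes. Since $B\le p^3$, the weights are polynomially bounded in $n$.

An item of weight $g_j$ has profit $kg_j+1$ if it is in class 1, profit $kg_j+k$ if it is a twin, and profit $kg_j$ otherwise. The capacity $C$ is the total weight of class 0. The leader may interdict at most $n-q$ items.

**The points.** For $\pi\in\mathbb F^{b\times s}$, define $(x^\pi,y^\pi)$ as follows.

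- If $a\pi\in L_0$, the follower packs $(0,a)$ and the leader interdicts its twin. Otherwise the follower packs the twin and the leader interdicts $(0,a)$.
- For $i\ge1$, item $(i,a)$ is not packed, and it is interdicted exactly when $a\pi\notin L_i$.

This point lies in $\mathcal S$ and has $gy^\pi=C$. We claim that it lies in $\mathcal F_k$.

Suppose $w\in\mathcal T^k$ is feasible at this point. Then $gw\le0$. The swap can add only items of classes $i\ge1$, and it can remove only items of class 0 and twins. Thus

$$0<\beta w=k\,gw+\#\{\text{class 1 items added}\}-k\,\#\{\text{twins removed}\}.$$

At most $k$ items are added. So $gw=0$, no twin is removed, and some item of class 1 is added.

Since $gw=0$, the labels cancel. Their last $2r-2$ entries show that $w$ uses the same number of items from each of the $2r-1$ classes. This number is 1, because $k\le2r<2(2r-1)$. Call these items $(i,a_i)$.

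The remaining entries give $\sum_i\psi_i(a_i)=\psi^*$, so $a_i=\ell_iU$ for some $U$. Feasibility of the swap then gives $\ell_i(U\pi)=a_i\pi\in L_i$ for all $i\in I$. This contradicts Lemma 4(i) and proves the claim.

**The inequalities.** For $U\in\mathcal U$, let $w^U$ remove $(0,\ell_0U)$ and add $(i,\ell_iU)$ for all $i\ge1$. Then $\|w^U\|_1=2r-1\le k$, $gw^U=0$ and $\beta w^U=1$. By hypothesis, $f_U=\Delta_{w^U}-\delta$ is nonnegative on the relaxation. By construction,

$$f_U(x^\pi,y^\pi)=\operatorname{miss}(U\pi)-\delta\le2r.$$

Put $W(U,\pi)=D(U\pi)$. Since $U$ has rank $r$, the matrix $U\pi$ is uniform. By Lemma 4(ii),

$$\mathbb E_\pi[W(U,\pi)f_U(x^\pi,y^\pi)]=-c$$

for a constant $c>0$ that does not depend on $U$ or $b$. Lemmas 1 and 5 now give

$$(S+1)\cdot2r\cdot2q^\varepsilon\|D\|_\infty\ \ge\ c\,|\mathcal U|\ \ge\ c\,q^{r-\varepsilon}/2 .$$

Hence $S=\Omega(q^{r-2\varepsilon})=\Omega(n^{\lceil k/2\rceil-2\varepsilon})$. ■

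Theorems 2 and 3 together determine the exponent.

**Corollary 1.** *For fixed $k\ge3$, the infimum of all $c$ such that every instance of* (KIP) *has a strong formulation of level $k$ of size $O(n^c)$ equals $\lceil k/2\rceil$.*

## 6 Concluding Remarks

Among formulations at least as strong as (DF), the exponent $k$ of Shi, Prokopyev and Ralphs is optimal for general bilevel problems. For knapsack interdiction with one follower knapsack and $k\ge3$, the optimal exponent is $\lceil k/2\rceil$. An odd level $k\ge3$ and the following even level therefore have the same exponent. Weakening the swap inequalities (3) by any constant factor does not lower it.

The lower bounds are asymptotic worst-case statements, and the instances of Theorem 3 are very large. They do not rule out smaller formulations for particular data. We have also not tested the formulation of Theorem 2 computationally.

Two questions remain open. First, we have shown that our formulation dominates (DF), but not that it dominates the mixing-set formulation of [20]. For that stricter requirement, the optimal exponent for (KIP) with $k\ge3$ lies between $\lceil k/2\rceil$ and $k$. Second, we do not know whether the exponent $\lceil k/2\rceil$ can be attained when the follower has a fixed number of knapsack constraints greater than one.
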